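\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vmu}{{\bm\mu}}
\newcommand{\vth}{{\bm\theta}}
\newcommand{\vla}{{\bm\lambda}}
\newcommand{\w}{{\bm w}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\Hinf}{\cH_<}
\newcommand{\Hsup}{\cH_>}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}

\title{Sequential Test for the Value of a Game Tree:\\ Murphy Sampling at Any Depth and Any Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
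\maketitle

\begin{abstract}
Murphy Sampling is a posterior sampling rule for testing whether the smallest of $K$ means lies below a threshold. Kaufmann, Koolen and Garivier proved that, on a bounded parameter space, its sampling proportions converge almost surely to the optimal ones. We extend the rule from a single minimum to arbitrary min-max trees, and we prove a stronger theorem that is new even for a single minimum. At every risk level $\delta$, the expected sample complexity is at most $T^*(\vmu)\ln(1/\delta)+C\ln(e+\ln(1/\delta))$, where $T^*(\vmu)$ is the optimal leading constant and $C$ does not depend on $\delta$. Only $O(\ln t)$ of the first $t$ samples go to arms that an oracle would ignore. The proportions converge at rate $\sqrt{\ln\ln t/t}$, with Gaussian fluctuations when the optimum is unique. The bounds hold for exponential families with unbounded parameters, and on instances with ties. The order of the remainder cannot be improved in general.
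\end{abstract}

\section{Introduction}

We study how to compare the \emph{value of a game} with a threshold $\gamma$ when the payoffs can only be sampled. The game is a finite tree of min and max nodes. Its $K$ leaves are the arms of a bandit model with unknown means $\vmu=(\mu_1,\dots,\mu_K)$. A learner draws one arm per round until it can tell, with error probability at most $\delta$, on which side of $\gamma$ the value lies. This takes at least about $T^*(\vmu)L$ samples on average, where $L=\ln(1/\delta)$ and $T^*(\vmu)$ is the characteristic time of \cite{GK16}.

Kaufmann, Koolen and Garivier \cite{KKG18} treated a single min node, as a step towards game tree search. Their rule, Murphy Sampling (MS), draws a parameter from the posterior conditioned on the minimum being below $\gamma$, and plays its lowest arm. The conditioning was inspired by \cite{Russo16}. The main theorem of \cite[Section~4]{KKG18} states that, on a bounded parameter space, the sampling proportions of MS converge almost surely to the oracle weights. It follows that $\limsup_{\delta\to0}\tau_\delta/L\le T^*(\vmu)$ almost surely, where $\tau_\delta$ is the stopping time. The theorem gives no rate and concerns depth one only. It also gives no bound on $\ex[\tau_\delta]$, the quantity that appears in the lower bound.

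Later guarantees in expectation concern other algorithms. Track-and-Stop is asymptotically optimal for general testing problems \cite{GK16,DK19}. For bounded parameters and sub-Gaussian families, its excess over $T^*(\vmu)L$ is bounded by $\tilde O(L^{3/4})$ in \cite{PBC25}, and the game-based algorithms of \cite{DKM19} have excess $\tilde O(\sqrt L)$. The work closest to our setting is that of Nameki, Nakamura, Komiyama and Tabata \cite{NNKT26}. They compute the oracle weights for any tree and prove first-order optimality of a tracking rule. That rule forces about $\sqrt t$ draws of every leaf, and its analysis assumes unique oracle weights. Qin and You \cite{QY23} give a general way of adapting Thompson Sampling to pure exploration, with asymptotic optimality proofs for Gaussian best-arm identification and related problems. At depth one, \cite{JDR26,LC26} obtain bounds that are explicit in $K$, but they do not attain the constant $T^*(\vmu)$ under both hypotheses.

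This paper improves the theorem of \cite{KKG18} in three ways. First, we define MS on every tree. Each player draws a posterior sample conditioned on winning and adopts the winning strategy that would be cheapest to verify under that sample. The leaf where the two strategies meet is drawn. At depth one this is exactly the rule of \cite{KKG18}. Second, we prove
\[
 \ex_\vmu[\tau_\delta]~\le~T^*(\vmu)L+C\ln(e+L)\qquad\text{for all }\delta\in(0,1),
\]
together with rates for the sampling proportions. To our knowledge, this is the first bound on the expected sample complexity of MS. On trees it lowers the best published remainder from $\tilde O(\sqrt L)$ to $O(\ln L)$. Third, we remove the boundedness assumption, without requiring unique oracle weights.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lb} gives the lower bounds and the stopping rule. Section~\ref{sec:ms} presents the sampling rule, the main theorem and an outline of its proof. Complete proofs are in the appendices.

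\section{Setup}\label{sec:setup}

The arms belong to a one-parameter exponential family with densities $e^{\nu x-b(\nu)}$, where $\nu$ ranges over an open interval and $b$ is strictly convex. We write $\cI$ for the open interval of means, $f_\theta$ for the density with mean $\theta$, and $d(x,y)$ for the Kullback--Leibler divergence in the mean parameterization. Let $d^+(x,y)=d(x,y)\ind\{x\le y\}$ and $d^-(x,y)=d(x,y)\ind\{x\ge y\}$.

The tree has root $r$ and leaves $1,\dots,K$. For $\vth\in\cI^K$, the value $V_v(\vth)$ of a node $v$ is $\theta_v$ if $v$ is a leaf. Otherwise it is the minimum or the maximum of the values of its children, according to the label of $v$. Given $\gamma\in\cI$, the hypotheses are
\[
 \Hinf=\{\vth:V_r(\vth)<\gamma\},\qquad \Hsup=\{\vth:V_r(\vth)>\gamma\},\qquad \cH=\Hinf\cup\Hsup .
\]
In round $t$ a test draws a leaf $A_t$ and observes $X_t\sim f_{\mu_{A_t}}$. At a stopping time $\tau$ it outputs a hypothesis. It is \emph{$\delta$-correct} if, for every $\vmu\in\cH$, it stops with the wrong output with probability at most $\delta$.

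\paragraph{Certificates}
A \emph{$<$-certificate at $v$} is a subtree rooted at $v$ that keeps exactly one child of each of its min nodes and all children of each of its max nodes. It is a strategy of the player Min. Exchanging min and max defines \emph{$>$-certificates}. When $v$ is not mentioned, it is the root. Sums over a certificate run over its leaves. Induction on the tree gives three facts.
\begin{itemize}
\item A $<$-certificate and a $>$-certificate intersect in one root-to-leaf path.
\item For any set $S$ of leaves, either $S$ contains the leaves of a $<$-certificate, or its complement contains the leaves of a $>$-certificate.
\item $V_v(\vth)<\gamma$ if and only if $\theta_a<\gamma$ on all leaves of some $<$-certificate at $v$. The same holds for $>$.
\end{itemize}
The \emph{cost} of a set $S$ of leaves is $\kappa(S,\vth)=\sum_{a\in S}1/d^+(\theta_a,\gamma)$, with $1/0=\infty$. Let $T_v(\vth)$ be the least cost of a $<$-certificate at $v$. It is finite exactly when $V_v(\vth)<\gamma$. For $\bm z\in\mathbb R^K$, let $F_v(\bm z)$ be the least value of $\sum_{a\in\cC}z_a$ over $>$-certificates $\cC$ at $v$. With $u$ ranging over the children of $v$,
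\[
 T_v=\min_uT_u,\quad F_v=\sum_uF_u\quad\text{at min nodes},\qquad
 T_v=\sum_uT_u,\quad F_v=\min_uF_u\quad\text{at max nodes}.
\]
For $\vth\in\Hinf$, let $\cC^<(\vth)$ be the $<$-certificate that keeps, at each of its min nodes, the child with the smallest $T_u(\vth)$. Ties are broken in a fixed order. The part of $\cC^<(\vth)$ below any of its nodes $v$ has cost $T_v(\vth)$.

Exchanging min with max and $d^+$ with $d^-$ gives the \emph{mirror image} of each definition, and in particular a $>$-certificate $\cC^>(\vth)$ for $\vth\in\Hsup$. This exchange amounts to changing the sign of the observations. We therefore give definitions and proofs for $\vmu\in\Hinf$ only.

\paragraph{Notation}
A round \emph{visits} $v$ if $A_t$ is $v$ or a descendant of $v$. We write $N_v(t)$ for the number of visits to $v$ in the first $t$ rounds, $\bm N(t)=(N_a(t))_{a\le K}$, and $\hat\mu_a(t)$ for the empirical mean of leaf $a$. The $\sigma$-field $\cF_t$ contains the observations and the internal randomization of the first $t$ rounds. Throughout, $L=\ln(1/\delta)$ and $\kl$ is the binary relative entropy.

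\section{Lower Bounds}\label{sec:lb}

Fix $\vmu\in\Hinf$ and put $d_a=d^+(\mu_a,\gamma)$. Call a $<$-certificate \emph{optimal} if its cost under $\vmu$ is $T_r(\vmu)$. Let $\cO$ be the set of leaves that lie on some optimal certificate, and let
\[
 W(t)=\sum_{a\notin\cO}N_a(t)
\]
be the number of \emph{wasted} draws. The bound of \cite[Theorem~1]{GK16} says that a $\delta$-correct test with $\delta<1/2$ satisfies
\begin{equation}\label{eq:lb}
 \ex_\vmu[\tau]\ge T^*(\vmu)\kl(\delta,1-\delta),\qquad
 \frac1{T^*(\vmu)}=\max_{\w\in\triangle}\,\inf_{\vla\in\Hsup}\sum_aw_ad(\mu_a,\lambda_a),
\end{equation}
where $\triangle$ is the probability simplex. Let $\cW^*(\vmu)$ be the set of maximizers, the \emph{oracle weights}. The formula for $T^*$ below is due to \cite{KKG18} at depth one and to \cite{NNKT26} in general.

\begin{lemma}\label{lem:oracle}
We have $T^*(\vmu)=T_r(\vmu)$, and all oracle weights are supported on $\cO$. If the optimal certificate is unique, the only oracle weights are $w_a^*=1/(T^*(\vmu)d_a)$ for $a\in\cO$. There is a constant $c>0$ such that
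\begin{equation}\label{eq:hoffman}
 F_r\big((w_ad_a)_a\big)~\le~1/T^*(\vmu)-c\,\dist(\w,\cW^*(\vmu))\qquad\text{for all }\w\in\triangle .
\end{equation}
\end{lemma}

\subsection{The Order of the Remainder}

A term of order $\ln L$ is classical for one-armed open-ended tests \cite{Pollak78}, and \cite{KKG18} suggested that it might appear in the number of draws of each arm. The change of measure of Lai and Robbins \cite{LR85} gives the following statement, which we use only to calibrate the main theorem.

\begin{proposition}\label{prop:lb}
Let the arms be Gaussian with unit variance. Consider $\delta$-correct tests such that $\ex_\vla[\tau_\delta]\le T^*(\vla)L+O(L^{2/3})$ as $\delta\to0$, for each $\vla\in\cH$. If $\vmu\in\cH$ has a leaf outside $\cO$, then for some $c>0$ and all small $\delta$,
\[
 \ex_\vmu[W(\tau_\delta)]\ge c\ln L\qquad\text{and}\qquad \ex_\vmu[\tau_\delta]\ge T^*(\vmu)L+c\ln L .
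\]
\end{proposition}

Lemma~\ref{lem:oracle} and Proposition~\ref{prop:lb} are proved in Appendix~\ref{app:lb}.

\subsection{A Matching Stopping Rule}

We use the generalized likelihood ratio rule of \cite{GK16}, in its form for trees \cite{NNKT26}. Let
\[
 Z^<(t)=F_r\big((N_a(t)d^+(\hat\mu_a(t),\gamma))_a\big),
\]
where undrawn leaves contribute $0$, and let $Z^>(t)$ be its mirror image. We stop at
\begin{equation}\label{eq:stop}
 \tau_\delta=\inf\{t\ge1:\max(Z^<(t),Z^>(t))\ge\beta(t,\delta)\}
\end{equation}
and output the hypothesis with the larger statistic. Here $\beta(t,\delta)$ is the solution $\beta>K$ of
$(2\beta)^Ke^{1-\beta}=\delta/(t+1)^{K+1}$.

\begin{lemma}\label{lem:correct}
The rule \eqref{eq:stop} is $\delta$-correct under any sampling rule. The threshold increases with $t$, and $\beta(t,\delta)\le L+C_K\ln(2+L+t)$ for a constant $C_K$.
\end{lemma}

The standard proof is in Appendix~\ref{app:correct}. We use no other property of $\beta$, so the sharper thresholds of \cite{KK21} could be used as well.

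\section{Murphy Sampling}\label{sec:ms}

Let $\Pi$ be a prior on $\cI^K$ and $\Pi_t$ the posterior after $t$ rounds. The sampling rule is
\[
\boxed{\begin{array}{l}
\texttt{MS}\text{: Draw independently }\vth^<_t\sim\Pi_{t-1}(\cdot\mid\Hinf)\text{ and }\vth^>_t\sim\Pi_{t-1}(\cdot\mid\Hsup).\\[2pt]
\phantom{\texttt{MS}\text{: }}\text{Let }A_t\text{ be the common leaf of }\cC^<(\vth_t^<)\text{ and }\cC^>(\vth_t^>).
\end{array}}
\]
If the tree is a single min node, the only $>$-certificate is the whole tree, and $\cC^<(\vth)$ selects $\arg\min_a\theta_a$. We then recover the rule of \cite{KKG18}. Selecting the intersection of a cheapest proof and a cheapest disproof is the principle of proof-number search for deterministic games \cite{AMH94}. Here the leaf costs are statistical, and each player obtains them from its own conditioned sample.

The rule does not depend on $\delta$ and has no forced exploration. With independent priors it needs no rejection sampling either. One computes $\Pi_{t-1}(V_v>\gamma)$ from the leaves up, draws the side of $\gamma$ for every node from the root down, and then samples each leaf from a truncated posterior. Given these one-dimensional operations, a round takes time linear in the size of the tree.

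\paragraph{Assumption}
For each leaf $a$ there is an open interval $\Theta_a\subseteq\cI$ containing $\gamma$ and $\mu_a$, and a probability measure $\pi_a$ on $\Theta_a$ whose density is bounded away from zero on compact subsets, such that
\begin{equation}\label{eq:moment}
 \int\ex_{X\sim f_\theta}\Big[\ln^2\frac{f_\theta(X)}{f_\lambda(X)}\Big]\pi_a(d\theta)<\infty\qquad\text{for all }\lambda\in\Theta_a .
\end{equation}
The prior $\Pi$ has a density with respect to $\Pi^\circ=\pi_1\otimes\dots\otimes\pi_K$ with values in $[1/B,B]$, for some $B\ge1$.

\medskip
Uniform $\pi_a$ give the setting of \cite{KKG18}, in which the prior has a bounded density ratio. We read their bounded parameter space as a box around $(\gamma,\dots,\gamma)$ with closure in $\cI^K$. The assumption also covers Gaussian arms with Gaussian priors, Bernoulli arms with Beta priors and Poisson arms with Gamma priors, on the whole of $\cI^K$.

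\begin{theorem}\label{thm:main}
Fix any tree and any $\vmu\in\cH$, and suppose that the assumption holds. There is a constant $C$, depending only on the tree, the family, the prior, $\gamma$ and $\vmu$, such that MS has the following properties.
\begin{enumerate}
\item[(i)] With the stopping rule \eqref{eq:stop}, for every $\delta\in(0,1)$,
\[
 \ex_\vmu[\tau_\delta]~\le~T^*(\vmu)\ln\frac1\delta+C\ln\Big(e+\ln\frac1\delta\Big).
\]
\item[(ii)] When MS is run without stopping, $\ex_\vmu[W(t)]\le C\ln t$ for all $t\ge2$, and $W(t)=O(\ln t)$ almost surely.
\item[(iii)] Almost surely, $\dist\big(\bm N(t)/t,\cW^*(\vmu)\big)=O\big(\sqrt{\ln\ln t/t}\big)$.
\item[(iv)] If the optimal certificate is unique, then in distribution
\[
 \Big(\frac{N_a(t)-w_a^*t}{\sqrt t}\Big)_{a\in\cO}~\longrightarrow~\Big(w_a^*\sum_{j\in\cO}\xi_j-\xi_a\Big)_{a\in\cO},
\]
where the $\xi_a$ are independent centered Gaussians with variances $w_a^*\,\mathrm{Var}_{\mu_a}\big(\ln\frac{f_{\mu_a}}{f_\gamma}\big)/d(\mu_a,\gamma)^2$.
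\end{enumerate}
\end{theorem}

For a single min node, (iii) implies the theorem of \cite{KKG18}. By Proposition~\ref{prop:lb}, no test can replace the remainder in (i) by $o(\ln L)$ on all instances. By (iv), the power of $t$ in (iii) is the right one for MS.

\paragraph{Proof Sketch}
The full proof is in Appendix~\ref{app:main}. Suppose that Min is the true winner, and fix a horizon $t$. Call a leaf \emph{settled} once it has been drawn a large multiple of $\ln t$ times. Min's sample is accurate on settled leaves, so her mistakes come from unsettled ones. At a single min node she draws the leaf she selects. In a deeper tree she only proposes a certificate, and Max decides which of its leaves is drawn. We must show that Max cannot keep avoiding the unsettled leaves.

At a max node, Max tends to choose the child with the least evidence of being below $\gamma$. This keeps the evidence balanced, and so every child receives a constant share of the visits. We prove this simultaneously on \emph{all} unions of $O(\ln t)$ time intervals (Lemma~\ref{lem:balance}). Next, unnormalized posterior masses are martingales, so the probabilities of Min's strategies change by a constant factor only $O(\ln t)$ times while they are not negligible (Lemma~\ref{lem:slow}). Her proposals therefore cannot be concentrated on the rounds in which Max is unbalanced. Together these facts bound the number of proposals that contain an unsettled leaf (Lemma~\ref{lem:unsettled}).

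Unlucky early observations delay Min by a random factor $R$, which may have heavy tails. We show that $\ex[R\ln^2(e+R)]<\infty$ and that $W(t)\le CR\ln(e+R)\ln t$ with high probability. This nearly linear dependence on $R$ is what allows us to take expectations. Finally, the fluctuations of order $\sqrt t$ in our lower bound on $Z^<(t)$ form one martingale, and optional stopping removes them.

\section{Discussion}

Conditioning each player on its own victory is enough to test the value of any game tree at the optimal rate, up to a remainder of order $\ln\ln(1/\delta)$. The result has limits. The constant $C$ is not optimized, and our proof allows it to be exponential in the size of the tree. The theorem therefore complements bounds such as those of \cite{LC26}, which are explicit in $K$ but lose logarithmic factors in the leading term. We do not treat improper priors. We also leave open games in which positions are shared, since two certificates may then meet in several leaves, and the identification of a best move when no threshold is given.

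\appendix

\bigskip\noindent
In the appendices, the $n$-th draw of leaf $a$ returns $X_{a,n}$, and all these variables are independent. A leaf is \emph{low} if $\mu_a<\gamma$. We put
\[
 \ell_a(n)=\sum_{i\le n}\ln\frac{f_{\mu_a}(X_{a,i})}{f_{\mu_a\vee\gamma}(X_{a,i})},\qquad
 \bar\ell_a(n)=\ell_a(n)-d_an,\qquad \bm\ell(s)=\big(\ell_a(N_a(s))\big)_a .
\]
For a low leaf, $\ell_a$ is a random walk with drift $d_a>0$, whose increments have a finite moment generating function near $0$. For the other leaves, $\ell_a=0$ and $d_a=0$.

\section{Proofs for the Lower Bounds}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:oracle}}

A parameter lies in $\Hsup$ exactly when it exceeds $\gamma$ on the leaves of some $>$-certificate. So the infimum in \eqref{eq:lb} equals $F_r((w_ad_a)_a)$.

Let $w_v$ be the total weight below $v$, and write $T_v=T_v(\vmu)$. We claim that $F_v((w_ad_a)_a)\le w_v/T_v$. This is an equality at leaves. It passes to a min node because $\sum_uw_u/T_u\le w_v/\min_uT_u$, and to a max node because $\min_u(w_u/T_u)\le w_v/\sum_uT_u$. At the root, equality is attained by putting $w_a=1/(T_rd_a)$ on an optimal certificate, since every $>$-certificate contains one of its leaves. Thus $T^*(\vmu)=T_r$.

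Suppose that equality holds at $v$, with $w_v>0$ and $T_v<\infty$. If $v$ is a min node, every child with $w_u>0$ has $T_u=T_v$ and satisfies equality. If $v$ is a max node, every child has $w_u/T_u=w_v/T_v$ and satisfies equality. Descending from the root gives the claims on support and uniqueness.

Finally, $\cW^*(\vmu)$ is the polyhedron of all $\w\in\triangle$ such that $\sum_{a\in\cC}w_ad_a\ge1/T^*(\vmu)$ for every $>$-certificate $\cC$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities \cite{Hoffman52}. This is \eqref{eq:hoffman}.\qed

\subsection{Proof of Proposition~\ref{prop:lb}}

We first show that every $\vmu\in\Hinf$ satisfies
\begin{equation}\label{eq:converse}
 \pr_\vmu\big(\tau_\delta\le T^*(\vmu)L-L^{2/3}\big)=O(L^{-1/3}).
\end{equation}
Let $n=\lfloor T^*(\vmu)L-L^{2/3}\rfloor$ and $x=L^{2/3}/(2T^*(\vmu))$. If the test stops before round $n$, continue sampling arbitrarily. By \eqref{eq:hoffman},
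\[
 F_r(\bm\ell(n))\le n/T^*(\vmu)+\sum_a|\bar\ell_a(N_a(n))| .
\]
Each $\bar\ell_a(N_a(n))$ is the value of a centered martingale and has variance $O(L)$. By Chebyshev's inequality, outside an event of probability $O(L^{-1/3})$, some $>$-certificate $\cC$ has $\sum_{a\in\cC}\ell_a(N_a(n))\le L-x$.

This sum is the log-likelihood ratio of $\vmu$ against the model that replaces $\mu_a$ by $\mu_a\vee\gamma$ on $\cC$. That model is a limit of points of $\Hsup$. By continuity, it gives probability at most $\delta$ to stopping by round $n$ with output $\Hinf$. Changing measure for each $\cC$ yields
$\pr_\vmu(\tau_\delta\le n)\le\delta+O(L^{-1/3})+\sum_\cC\delta e^{L-x}$, which proves \eqref{eq:converse}.

Now suppose that some leaf lies outside $\cO$. Then some min node of an optimal certificate has a child with no leaf of $\cO$ below it. Let $\vla$ equal $\vmu$ on $\cO$ and be very negative elsewhere. Rerouting the certificate through that child shows that $\vla\in\Hinf$ and $T^*(\vla)<T^*(\vmu)$.

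By \eqref{eq:converse} at $\vla$, we have $\ex_\vla(T^*(\vla)L-\tau_\delta)^+=O(L^{2/3})$. The hypothesis on the tests then gives $\ex_\vla(\tau_\delta-T^*(\vla)L)^+=O(L^{2/3})$. So the event $E=\{\tau_\delta>(T^*(\vla)+T^*(\vmu))L/2\}$ has $\pr_\vla(E)=O(L^{-1/3})$, while $\pr_\vmu(E)\to1$ by \eqref{eq:converse}. Lemma~1 of \cite{KCG16} states that, for any two models and any $E\in\cF_{\tau_\delta}$,
\[
 \sum_a\ex_\vmu[N_a(\tau_\delta)]\,d(\mu_a,\lambda_a)\ge\kl\big(\pr_\vmu(E),\pr_\vla(E)\big).
\]
Here the right side is at least $(1/3-o(1))\ln L$, and only leaves outside $\cO$ contribute on the left. This proves the first claim.

Applying the same lemma to all alternatives in $\Hsup$, and then \eqref{eq:hoffman}, gives
\[
 \kl(\delta,1-\delta)\le F_r\big((d_a\ex_\vmu[N_a(\tau_\delta)])_a\big)\le\ex_\vmu[\tau_\delta]/T^*(\vmu)-c'\,\ex_\vmu[W(\tau_\delta)]
\]
for some $c'>0$, because oracle weights vanish outside $\cO$. As $\kl(\delta,1-\delta)=L-O(1)$, the second claim follows.\qed

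\section{The Stopping Rule is $\delta$-correct (Lemma~\ref{lem:correct})}\label{app:correct}

Let $\vmu\in\Hsup$, and take a $>$-certificate with $\mu_a>\gamma$ on its leaves. On these leaves $d^+(\hat\mu_a(t),\gamma)\le d(\hat\mu_a(t),\mu_a)$. So an error at time $t$ implies $\sum_aN_a(t)d(\hat\mu_a(t),\mu_a)\ge\beta(t,\delta)$. The same implication holds on $\Hinf$.

Fix counts $(n_a)$ with sum $t$. Let $Y_a$ be $n_a$ times the divergence from the average of $X_{a,1},\dots,X_{a,n_a}$ to $\mu_a$. The $Y_a$ are independent, and $\pr(Y_a\ge x)\le2e^{-x}$ by Chernoff's bound. Hence $\ex[e^{(1-1/\beta)Y_a}]\le2\beta$, and $\pr(\sum_aY_a\ge\beta)\le(2\beta)^Ke^{1-\beta}$. There are at most $(t+1)^{K-1}$ count vectors. The error probability is thus at most $\sum_{t\ge1}\delta/(t+1)^2\le\delta$.

The threshold solves $\beta-K\ln(2\beta)=y$, with $y=1+L+(K+1)\ln(t+1)$. The left side increases for $\beta>K$, so $\beta$ increases with $t$. Since $K\ln(2\beta)\le\beta/2+O_K(1)$, we have $\beta\le2y+O_K(1)$. Substituting this into the logarithm gives the stated bound.\qed

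\section{Analysis of Murphy Sampling (Proof of Theorem~\ref{thm:main})}\label{app:main}

Fix $\vmu\in\Hinf$ and run MS without stopping. Fix a horizon $t$, larger than a suitable constant, and put $m=\ln t$. The positive constants $C$ and $c$ may change from line to line. They never depend on $t$, on $\delta$ or on the outcome. \emph{With high probability} (w.h.p.) means with probability at least $1-Ct^{-3}$. We use a bounded number of such events, and once one has been established we argue on it.

For a sequence $g$ and a finite set $\cA$ of positive integers, write
\[
 g[\cA]=\sum_{i\in\cA}\big(g(i)-g(i-1)\big).
\]
For example, $N_v[\cA]$ counts the rounds of $\cA$ that visit $v$. We use two elementary tools.
\begin{itemize}
\item[(T1)] Given an adapted sequence of events, w.h.p.\ none of them occurs in a round $s\le t$ in which its probability given $\cF_{s-1}$ is at most $Ct^{-4}$.
\item[(T2)] Let $\xi_s\in[0,1]$ be adapted and $\bar\xi_s=\ex[\xi_s\mid\cF_{s-1}]$. W.h.p., on every interval of $[1,t]$, each of $\sum\xi_s$ and $\sum\bar\xi_s$ is at most twice the other plus $Cm$.
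\end{itemize}
The first is a union bound. For the second, $e^{\xi_s-2\bar\xi_s}$ and $e^{\bar\xi_s/2-\xi_s}$ have conditional mean at most $1$. Apply Markov's inequality to their products over each of the at most $t^2$ intervals.

\subsection{Posterior Masses Vary Slowly}

For a set $E$ of parameters, the unnormalized posterior mass
\[
 M_s(E)=\int_E\prod_{i\le s}\frac{f_{\theta_{A_i}}(X_i)}{f_{\mu_{A_i}}(X_i)}\,\Pi(d\vth)
\]
is a nonnegative martingale under $\pr_\vmu$. Define
\[
 E_v=\{\vth\in\Hinf:v\in\cC^<(\vth)\},\qquad \eta=t^{-2K-5},\qquad \tilde M_s(v)=M_s(E_v)+\eta .
\]
Part (a) below is an upcrossing bound in the spirit of \cite{Dubins62}.

\begin{lemma}\label{lem:slow}
There is a constant $J\ge1$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] The rounds $1,\dots,t$ split into at most $Jm$ intervals, called \emph{epochs}, such that every $\tilde M_{s-1}(v)$ varies by a factor of at most $4$ as $s$ runs through an epoch.
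\item[(b)] Every round $s\le t$ that visits $v$ has $M_{s-1}(E_v)\ge t\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $v$ and drop it from the notation. Let $s_0=0$, and let $s_j$ be the first $s>s_{j-1}$ with $\tilde M_s/\tilde M_{s_{j-1}}\notin(1/2,2)$. The ratio $x_j=\tilde M_{s_j\wedge t}/\tilde M_{s_{j-1}\wedge t}$ has mean $1$ given $\cF_{s_{j-1}\wedge t}$. We always have $\sqrt x\le(1+x)/2$, and we have $\sqrt{9x/8}\le(1+x)/2$ when $x\notin(1/2,2)$. Let $k=\#\{j\ge1:s_j\le t\}$. Multiplying over $j=1,\dots,t$ gives
\[
 \ex\Big[(9/8)^{k/2}\big(\tilde M_t/\tilde M_0\big)^{1/2}\Big]\le1 .
\]
Since $\tilde M_t/\tilde M_0\ge\eta/2$, Markov's inequality gives $k\le Cm$ w.h.p. Start a new epoch after each time $s_j$ of each node.

(b) W.h.p.\ $|X_{a,n}|\le t$ for all $a$ and all $n\le t$. Let $\lambda\in\{\mu_a,\gamma\}$ and $\theta\in[\lambda,\lambda+t^{-2}]$. Then $|\ln(f_\theta(x)/f_\lambda(x))|\le Ct^{-2}(1+|x|)$, and so
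\begin{equation}\label{eq:local}
 \prod_{i\le n}\frac{f_\theta(X_{a,i})}{f_\lambda(X_{a,i})}\ge c\qquad\text{for all }n\le t .
\end{equation}
The cube $\vmu+[0,t^{-2}]^K$ lies in $\Hinf$, so $M_s(\Hinf)\ge ct^{-2K}$ for $s\le t$. A visit to $v$ requires $\vth_s^<\in E_v$. If $M_{s-1}(E_v)<t\eta$, this has conditional probability at most $Ct^{-4}$. Apply (T1).
\end{proof}

Call a set of integers \emph{simple} if it is a union of at most $Jm$ intervals, and put
\[
 G(n)=m\ln(e+n/m)\ge m .
\]
A union of at most $Jm+1$ intervals of $[1,n]$ is determined by at most $k=2Jm+2$ boundary points in $\{0,\dots,n\}$. There are thus at most $(e(1+(n+1)/k))^k\le e^{CG(n)}$ such sets. Markov's inequality and a union bound give a third tool.
\begin{itemize}
\item[(T3)] Suppose that $\ex[e^{\zeta_\cA}]\le1$ for each fixed $\cA\subseteq[1,t]$. W.h.p., $\zeta_\cA\le Cm$ for all intervals $\cA$, and $\zeta_\cA\le CG(n)$ for all $n\le t$ and all unions $\cA\subseteq[1,n]$ of at most $Jm+1$ intervals.
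\end{itemize}
These bounds hold for all sets at once, so we may later apply them to sets that depend on the whole outcome.

\subsection{The Posterior of One Arm}

Let $\pi_{a,n}$ be the posterior obtained from $\pi_a$ and $X_{a,1},\dots,X_{a,n}$, and let $g_a(n)=-\ln\pi_{a,n}(\theta>\gamma)$.

\begin{lemma}\label{lem:onearm}
W.h.p., for all leaves $a$, all $n\le t$ and all simple $\cA\subseteq[1,n]$, we have $|g_a(n)-\ell_a(n)|\le Cm$ and
\[
 \tfrac12d_a|\cA|-CG(n)~\le~g_a[\cA]~\le~2d_a|\cA|+CG(n).
\]
The same two bounds hold for $\ell_a[\cA]$. If $\cA$ is an interval, $CG(n)$ can be replaced by $Cm$.
\end{lemma}

\begin{proof}
For a low leaf and small $c>0$, (T3) applies to $c(d_a|\cA|/2-\ell_a[\cA])$ and to $c(\ell_a[\cA]-2d_a|\cA|)$. For the other leaves $\ell_a=0$. This proves the claims on $\ell_a[\cA]$.

Next, $g_a=\ell_a+\ln U-\ln U'$, where
\[
 U(n)=\int\prod_{i\le n}\frac{f_\theta(X_{a,i})}{f_{\mu_a}(X_{a,i})}\pi_a(d\theta),\qquad
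 U'(n)=\int_{\theta>\gamma}\prod_{i\le n}\frac{f_\theta(X_{a,i})}{f_{\mu_a\vee\gamma}(X_{a,i})}\pi_a(d\theta).
\]
The process $U$ is a positive martingale, and so is $U'$ if $\mu_a\ge\gamma$. If $\mu_a<\gamma<\theta$, then $f_\theta/f_\gamma$ is increasing, and stochastic ordering gives $\ex_{\mu_a}[f_\theta/f_\gamma]\le\ex_\gamma[f_\theta/f_\gamma]=1$. So $U'$ is always a supermartingale.

Hence (T3) applies to $(\ln U)[\cA]$ and $(\ln U')[\cA]$. By \eqref{eq:local}, $U(n)$ and $U'(n)$ are at least $ct^{-2}$. With the bound for intervals, this gives $|\ln U(n)|+|\ln U'(n)|\le Cm$, which proves the first claim and the claims for intervals. For simple $\cA$, apply (T3) to both $\cA$ and its complement:
\[
 CG(n)~\ge~(\ln U)[\cA]~=~\ln U(n)-\ln U(0)-(\ln U)\big[[1,n]\setminus\cA\big]~\ge~-CG(n).
\]
The same holds for $U'$, so $|g_a[\cA]-\ell_a[\cA]|\le CG(n)$.
\end{proof}

Say that $\vth$ is \emph{accurate} on a leaf $a$ if $|\theta_a-\mu_a|\le\epsilon$. We fix $\epsilon>0$ so small that $[\mu_a-\epsilon,\mu_a+\epsilon]\subset\Theta_a$ for all leaves, that $\mu_a+\epsilon<\gamma$ for low leaves, and that for all sets $S,S'$ of leaves
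\begin{equation}\label{eq:eps}
 \kappa(S,\vmu)<\kappa(S',\vmu)\ \text{ and }\ \vth\text{ accurate on }S\cup S'\quad\Longrightarrow\quad\kappa(S,\vth)<\kappa(S',\vth).
\end{equation}
This is possible because the finitely many costs are continuous functions with values in $[0,\infty]$. Define
\[
 \rho_a(n)=\frac{\pi_{a,n}(|\theta-\mu_a|>\epsilon)}{\pi_{a,n}(|\theta-\mu_a|\le\epsilon)},\qquad R=\prod_a\Big(1+\sup_{n\ge0}\rho_a(n)\Big).
\]
Note that $R$ does not depend on $t$. Bounding expected posterior odds is a device from the regret analysis of Thompson Sampling \cite{AG13}. We need slightly more than a first moment.

\begin{lemma}\label{lem:odds}
Let $\phi(x)=x\ln^2(e+x)$. Then $\ex[\phi(\rho_a(n))]\le Ce^{-cn}$ for all $n$, and $\ex[\phi(R)]<\infty$.
\end{lemma}

\begin{proof}
The function $\phi$ is increasing and convex on $[0,\infty)$, with $\phi(0)=0$. It satisfies $\phi(xy)\le4\phi(x)\phi(y)$ and $\phi(x+y)\le C(\phi(x)+\phi(y))$. So it suffices to treat the part $\rho^+(n)$ of $\rho_a(n)$ that comes from $\theta>\mu_a+\epsilon$. The other part is symmetric.

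We work with natural parameters. Let $\nu_0$ and $\nu_1$ correspond to $\mu_a$ and $\mu_a+\epsilon$. Take a short interval $\Gamma\subset(\nu_0,\nu_1)$ around their midpoint. Let $\bar\nu$ and $\bar b$ be the $\pi_a$-averages of $\nu$ and $b(\nu)$ over $\Gamma$, and put $\alpha=\bar\nu-\nu_0>0$. As $\Gamma$ shrinks,
\[
 c_1:=b(\nu_1)-b(\nu_1-\alpha)-\bar b+b(\nu_0)~\longrightarrow~b(\nu_1)-2b\big(\tfrac{\nu_0+\nu_1}2\big)+b(\nu_0)>0 .
\]
Fix $\Gamma$ such that $c_1>0$. Let $S_n=\sum_{i\le n}X_{a,i}$. Restrict the denominator of $\rho^+(n)$ to $\Gamma$ and apply Jensen's inequality there. This gives
\[
 \rho^+(n)\le\frac1{\pi_a(\Gamma)}\int_{\nu>\nu_1}\Lambda_\nu\,d\pi_a,\qquad \Lambda_\nu=\exp\big((\nu-\bar\nu)S_n-n(b(\nu)-\bar b)\big).
\]
Write $\ex^\nu$ for expectation under the natural parameter $\nu$. For $\nu>\nu_1$, exponential tilting gives
\[
 \ex^{\nu_0}[\phi(\Lambda_\nu)]=e^{-n(b(\nu)-b(\nu-\alpha)-\bar b+b(\nu_0))}\,\ex^{\nu-\alpha}[\ln^2(e+\Lambda_\nu)]\le e^{-c_1n}\,\ex^{\nu}[\ln^2(e+\Lambda_\nu)].
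\]
The inequality holds because $b(\nu)-b(\nu-\alpha)$ increases with $\nu$, and $\Lambda_\nu$ increases with $S_n$.

Now $\ln\Lambda_\nu$ is the log-likelihood ratio of $\nu$ against $\bar\nu$, plus $n(\bar b-b(\bar\nu))$. Also $\ln(e+\Lambda_\nu)\le2+|\ln\Lambda_\nu|$. So \eqref{eq:moment} gives $\int\ex^\nu[\ln^2(e+\Lambda_\nu)]\,d\pi_a\le C(1+n^2)$. Jensen's inequality for $\phi$ yields $\ex[\phi(\rho^+(n))]\le C(1+n^2)e^{-c_1n}$, which proves the first claim.

For the second, $\phi(1+\sup_n\rho_a(n))\le C(1+\sum_n\phi(\rho_a(n)))$ is integrable. Conclude with $\phi(xy)\le4\phi(x)\phi(y)$ and the independence of the leaves.
\end{proof}

\subsection{The Choices of Max}

Let $\Pi_s^\circ=\bigotimes_a\pi_{a,N_a(s)}$. Every probability or conditional probability under $\Pi_s$ is within a factor $B^2$ of the same one under $\Pi^\circ_s$. Define the \emph{evidence} at $v$ by
\[
 h_v(s)=-\ln q_v(s),\qquad\text{where}\quad q_v(s)=\Pi_s^\circ(V_v>\gamma).
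\]
At a leaf, $h_a(s)=g_a(N_a(s))$. At a min node, $h_v=\sum_uh_u$. At a max node, $\min_uh_u-\ln K\le h_v\le\min_uh_u$. Therefore
\begin{equation}\label{eq:hF}
 F_v\big((h_a(s))_a\big)-C~\le~h_v(s)~\le~F_v\big((h_a(s))_a\big).
\end{equation}
We claim that, for all $s\le t$ and all simple $\cA\subseteq[1,s]$,
\begin{equation}\label{eq:incr}
 -CG(N_v(s))~\le~h_v[\cA]~\le~CN_v[\cA]+CG(N_v(s)),
\end{equation}
with $Cm$ in place of $CG(N_v(s))$ if $\cA$ is an interval.

Indeed, $F_v$ is a minimum of sums of coordinates. So by \eqref{eq:hF}, for an interval $I$, the increment $h_v[I]$ lies between $-C-\sum_a(h_a[I])^-$ and $C+\sum_a(h_a[I])^+$, where $a$ runs over the leaves below $v$. Sum these bounds over the at most $Jm$ intervals of $\cA$. For each $a$, the intervals with $h_a[I]>0$ correspond to a simple set of sample indices in $[1,N_a(s)]$. So do those with $h_a[I]<0$. Lemma~\ref{lem:onearm} now gives \eqref{eq:incr}.

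For a child $u$ of a max node $v$, define the \emph{gap} $\Delta_u(s)=h_u(s)-h_v(s)\ge0$. Call round $s$ \emph{calm} for $v$ if $q_{v'}(s-1)\le1/2$ for every proper ancestor $v'$ of $v$.

\begin{lemma}\label{lem:max}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] If a round $s\le t$ visits $u$, then $h_u(s-1)\le h_v(s-1)+4m$ for every ancestor $v$ of $u$.
\item[(b)] Every child $u$ of a max node has $\Delta_u(s)\le Cm$ for all $s\le t$.
\item[(c)] Let $u$ be a child of a max node $v$, and let $s\le t$. For any distinct rounds $i_1,\dots,i_k\le s$ with $k\le Jm$ that visit $u$ and are calm for $v$, we have $\sum_j\Delta_u(i_j-1)\le CG(N_v(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the path from the root to a node $v$, and the children of the proper ancestors of $v$ that are off this path. Let $Q_v$ be the event that all such children of min nodes have value above $\gamma$. Let $Q'_v$ be the event that all such children of max nodes have value at most $\gamma$. Under $\Pi^\circ_{s-1}$, the events $Q_v$ and $Q_v'$ and the coordinates below $v$ are independent. For any descendant $u$ of $v$,
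\begin{gather*}
 \{\vth\in\Hsup:u\in\cC^>(\vth)\}\subseteq\{V_u>\gamma\}\cap Q_v,\qquad \{V_v>\gamma\}\cap Q_v\subseteq\Hsup,\\
 \{V_v>\gamma\}\cap Q_v\cap Q'_v\subseteq\{\vth\in\Hsup:v\in\cC^>(\vth)\}.
\end{gather*}
The first inclusion holds because all nodes of $\cC^>(\vth)$ have value above $\gamma$. The third holds because, on that event, Max's only winning move at each max ancestor leads towards $v$.

(a) By the first two inclusions, round $s$ visits $u$ with conditional probability at most $B^2q_u(s-1)/q_v(s-1)$. Apply (T1).

(b) Let $v$ be the parent of $u$, and let $i\le s$ be the last visit to $u$. By (a), and by \eqref{eq:incr} for intervals,
\[
 h_u(s)=h_u(i)\le h_u(i-1)+Cm\le h_v(i-1)+Cm\le h_v(s)+Cm .
\]
If $u$ has not been visited, then $\Delta_u(s)\le h_u(0)\le C$.

(c) In a round $i$ that is calm for $v$, each max ancestor contributes a factor of at least $1/2$ to $\Pi^\circ_{i-1}(Q'_v)$. So $\Pi^\circ_{i-1}(Q'_v)\ge c$. Min's certificate contains $u$ exactly when it contains $v$, and the two posterior samples are independent. The first and third inclusions therefore give
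\[
 \pr(i\text{ visits }u\mid\cF_{i-1},\ i\text{ visits }v)\le Ce^{-\Delta_u(i-1)} .
\]
Put $\xi_i=\Delta_u(i-1)\ind\{i\text{ visits }u\text{ and is calm for }v\}$. Then $\ex[e^{\xi_i}\mid\cF_{i-1},\,i\text{ visits }v]\le C_1$ for a constant $C_1\ge1$. For a fixed set $\cA$ of visit numbers, let
\[
 \zeta_\cA=\sum_{i\le t}\ind\{i\text{ visits }v,\ N_v(i-1)+1\in\cA\}\,(\xi_i-\ln C_1).
\]
Then $\ex[e^{\zeta_\cA}]\le1$. Apply (T3) with $\cA=\{N_v(i_1),\dots,N_v(i_k)\}\subseteq[1,N_v(s)]$, and note that $k\ln C_1\le Cm$.
\end{proof}

\subsection{The Initial Phase}

By Lemmas~\ref{lem:onearm} and~\ref{lem:odds} and Markov's inequality, we can fix a constant $C_0$ such that w.h.p.\ $R\le t^3$ and, for all $C_0m\le n\le t$,
\begin{equation}\label{eq:settled}
 \rho_a(n)\le t^{-7}\ \text{ for every leaf},\qquad g_a(n)\ge5m\ \text{ for every low leaf}.
\end{equation}
A leaf $a$ is \emph{settled} in round $s$ if $N_a(s-1)\ge C_0m$. A certificate is settled if all its leaves are. At most $Cm$ rounds draw an unsettled leaf.

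The parameters that are accurate on all leaves lie in $\Hinf$, and their mass under $\Pi_{s-1}$ is at least $1/(B^2R)$. This has two consequences. First, $\vth^<_s$ is inaccurate on a given settled leaf with conditional probability at most $B^4Rt^{-7}\le B^4t^{-4}$. By (T1), w.h.p.
\begin{equation}\label{eq:accurate}
 \text{in every round $s\le t$, the sample $\vth_s^<$ is accurate on all settled leaves.}
\end{equation}
Second, call round $s$ \emph{fully accurate} if $\vth^<_s$ is accurate on all leaves. Then $\cC^<(\vth_s^<)$ is optimal, by \eqref{eq:eps}. By (T2), w.h.p.\ every interval $I\subseteq[1,t]$ satisfies
\begin{equation}\label{eq:full}
 |I|~\le~CR\,\big(\#\{\text{fully accurate rounds in }I\}+m\big).
\end{equation}

Let $\sigma_0$ be the number of rounds $s\le t$ in which no $<$-certificate has all its leaves low and settled. These are the first $\sigma_0$ rounds. Call a round in $(\sigma_0,t]$ \emph{regular} if it draws a settled leaf. All but $Cm$ rounds of $(\sigma_0,t]$ are regular.

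\begin{lemma}\label{lem:initial}
W.h.p., $\sigma_0\le CRm$, and every regular round draws a low leaf and is calm for each node it visits.
\end{lemma}

\begin{proof}
In a round $s\le\sigma_0$, some $>$-certificate has no leaf that is both low and settled. Each of its leaves has $h_a(s-1)\le Cm$ by Lemma~\ref{lem:onearm}, so $h_r(s-1)\le Cm$ by \eqref{eq:hF}. If the round draws a low leaf $a$, then $h_a(s-1)\le Cm$ by Lemma~\ref{lem:max}(a), and hence $N_a(s-1)\le Cm$. So at most $Cm$ of these rounds draw a low leaf. Every fully accurate round draws a low leaf, and \eqref{eq:full} gives $\sigma_0\le CRm$.

Now let a regular round $s$ draw $a$, and let $\cC$ be a settled $<$-certificate with low leaves. If $a$ were not low, \eqref{eq:eps} and \eqref{eq:accurate} would give
\[
 \kappa(\cC,\vth_s^<)<\kappa(\{a\},\vth_s^<)\le\kappa(\cC^<(\vth_s^<),\vth_s^<),
\]
which contradicts the minimality of $\cC^<(\vth_s^<)$. So $a$ is low, and $h_a(s-1)\ge5m$ by \eqref{eq:settled}. By Lemma~\ref{lem:max}(a), every ancestor $v$ of $a$ has $h_v(s-1)\ge m\ge\ln2$.
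\end{proof}

\subsection{Max Shares His Visits}

\begin{lemma}\label{lem:balance}
W.h.p., for all $s\le t$ and all simple $\cA\subseteq(\sigma_0,s]$:
\begin{enumerate}
\item[(a)] every node $v$ satisfies $h_v[\cA]\ge cN_v[\cA]-CG(N_v(s))$;
\item[(b)] every child $u$ of a max node $v$ satisfies $N_v[\cA]\le CN_u[\cA]+CG(N_v(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument is deterministic on the events already established. Write $G=G(N_v(s))$, which is at least $G(N_u(s))$ for every child $u$. Let $I_1,I_2,\dots$ be the maximal intervals of $\cA$.

(a) We use induction from the leaves. For a low leaf, apply Lemma~\ref{lem:onearm}. Any other leaf has $N_a[\cA]\le Cm$ by Lemma~\ref{lem:initial}, and \eqref{eq:incr} suffices. At a min node, add the inequalities of the children.

At a max node $v$, choose a child $u$ with $N_u[\cA]\ge N_v[\cA]/K$. For each $I_j$ that contains a regular visit to $u$, let $i_j$ be the last one, and let $I_j'$ be the part of $I_j$ strictly before $i_j$. Let $\cA'$ be the union of the $I'_j$. Both $\cA'$ and $\cA\setminus\cA'$ are simple. Apart from the $i_j$, the visits to $u$ in $\cA\setminus\cA'$ are irregular, so $N_u[\cA']\ge N_u[\cA]-Cm$.

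Since gaps are nonnegative, $h_u[I'_j]\le h_v[I'_j]+\Delta_u(i_j-1)$. The rounds $i_j$ are calm for $v$ by Lemma~\ref{lem:initial}. The induction hypothesis and Lemma~\ref{lem:max}(c) then give
\[
 cN_u[\cA']-CG~\le~h_u[\cA']~\le~h_v[\cA']+CG .
\]
Finally, $h_v[\cA']=h_v[\cA]-h_v[\cA\setminus\cA']\le h_v[\cA]+CG$ by \eqref{eq:incr}. This proves (a).

(b) Extend each $I_j$ to the left, so that it starts at the last regular visit to $u$ that is not later than its first round. If there is no such visit, let it start at $\sigma_0+1$. The union $\cA''$ of the extended intervals is simple. Each extension adds at most one regular visit to $u$, so $N_u[\cA'']\le N_u[\cA]+Cm$.

A maximal interval $I$ of $\cA''$ with first round $i$ satisfies $h_v[I]\le h_u[I]+\Delta_u(i-1)$. All these first rounds are regular visits to $u$, except possibly $\sigma_0+1$. By Lemma~\ref{lem:max}(b) and (c), the gaps sum to at most $CG$. With (a) and \eqref{eq:incr}, we obtain
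\[
 cN_v[\cA'']-CG~\le~h_v[\cA'']~\le~h_u[\cA'']+CG~\le~CN_u[\cA'']+CG .
\]
As $N_v[\cA]\le N_v[\cA'']$, this proves (b).
\end{proof}

\subsection{Few Draws Are Wasted}

Let $a$ be a leaf below $v$, or $v$ itself. Let $D_{v,a}(s)$ be the number of rounds $i\in(\sigma_0,s]$ that visit $v$, and in which $a$ is unsettled and belongs to $\cC^<(\vth^<_i)$.

\begin{lemma}\label{lem:unsettled}
W.h.p., $D_{v,a}(s)\le CG(N_v(s))$ for all such $v$ and $a$ and all $s\le t$.
\end{lemma}

\begin{proof}
We use induction along the path from $a$ to the root. Clearly $D_{a,a}(s)\le Cm$. Let $u$ be the child of $v$ that leads to $a$. If $v$ is a min node, then $D_{v,a}=D_{u,a}$.

Let $v$ be a max node, so that $E_a\subseteq E_u=E_v$. The rounds of $(\sigma_0,s]$ in which $a$ is unsettled form an interval $I$. Put $p_i=M_{i-1}(E_a)/M_{i-1}(E_v)\in[0,1]$, with $0/0=0$. The two posterior samples are independent. So for $x\in\{u,v\}$, the variables $\ind\{i\text{ visits }x,\ \vth_i^<\in E_a\}$ and $p_i\ind\{i\text{ visits }x\}$ have the same mean given $\cF_{i-1}$. Applying (T2) to both gives
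\begin{equation}\label{eq:twice}
 D_{v,a}(s)\le4\sum_{i\in I}p_i\ind\{i\text{ visits }v\}+Cm,\qquad
 \sum_{i\in I}p_i\ind\{i\text{ visits }u\}\le4D_{u,a}(s)+Cm .
\end{equation}

Let $\tilde p_i\in[0,1]$ be the minimum of $\tilde M_{j-1}(a)/\tilde M_{j-1}(v)$ over the rounds $j$ in the epoch of $i$. By Lemma~\ref{lem:slow}, this ratio varies by a factor of at most $16$ in an epoch, and $\eta\le M_{i-1}(E_v)/t$ in every round $i$ that visits $v$. In those rounds,
\begin{equation}\label{eq:ptilde}
 p_i/32~\le~\tilde p_i~\le~p_i+1/t .
\end{equation}
Since $\tilde p$ is constant on epochs, each level set $\cA_z=\{i\in I:\tilde p_i>z\}$ is simple. Lemma~\ref{lem:balance}(b) gives
\begin{align*}
 \sum_{i\in I}\tilde p_i\ind\{i\text{ visits }v\}=\int_0^1N_v[\cA_z]\,dz
 &\le C\int_0^1N_u[\cA_z]\,dz+CG(N_v(s))\\
 &=C\sum_{i\in I}\tilde p_i\ind\{i\text{ visits }u\}+CG(N_v(s)).
\end{align*}
With \eqref{eq:twice} and \eqref{eq:ptilde}, this yields $D_{v,a}(s)\le CD_{u,a}(s)+CG(N_v(s))$, which completes the induction.
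\end{proof}

\begin{proposition}\label{prop:waste}
Let $\bar R=R\ln(e+R)$. W.h.p., $W(t)\le C\bar Rm$.
\end{proposition}

\begin{proof}
Let $\sigma_1\ge\sigma_0$ be the number of rounds $s\le t$ in which no optimal certificate is settled. These are the first $\sigma_1$ rounds. In a fully accurate round of $(\sigma_0,\sigma_1]$, Min's certificate is optimal, so it has an unsettled leaf. There are thus at most $\sum_aD_{r,a}(\sigma_1)\le CG(\sigma_1)$ such rounds. By \eqref{eq:full} and Lemma~\ref{lem:initial}, the ratio $x=\sigma_1/m$ satisfies $x\le CR\ln(e+x)$. As $\ln(e+x)\le1+\sqrt x$, we get $x\le CR^2$. Substituting this into the logarithm gives
\[
 \sigma_1\le C\bar Rm .
\]

For $s\in(\sigma_1,t]$, let $O_s$ be the set of nodes of the optimal certificates that are settled in round $s$. It contains the root and grows with $s$. Call round $s$ \emph{stray} if it visits a node outside $O_s$, and let $D$ be the number of stray rounds. Then $W(t)\le\sigma_1+D$.

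Consider a stray round $s$. Let $u$ be the first node of its path outside $O_s$, and $v$ the parent of $u$. Let $\cC$ be a settled optimal certificate that contains $v$. Since $u\notin\cC$, the node $v$ is a min node. Let $\cC_v$ and $\cC'_v$ be the parts of $\cC$ and $\cC^<(\vth_s^<)$ below $v$. Then $\cC'_v$ passes through $u$, and $\kappa(\cC'_v,\vth_s^<)\le\kappa(\cC_v,\vth_s^<)$.

Suppose that $\cC_v'$ were settled. Then \eqref{eq:eps} and \eqref{eq:accurate} would give $\kappa(\cC'_v,\vmu)\le\kappa(\cC_v,\vmu)$. Replacing $\cC_v$ by $\cC'_v$ in $\cC$ would produce a settled optimal certificate through $u$, contrary to $u\notin O_s$. So $\cC'_v$ has an unsettled leaf $a$, and the round is counted by $D_{u,a}$.

For each such $u$, let $s_u\le t$ be the last round with $u\notin O_{s_u}$. All visits to $u$ in $(\sigma_1,s_u]$ are stray, so $N_u(s_u)\le\sigma_1+D$. Lemma~\ref{lem:unsettled} now gives
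\[
 D\le\sum_{u,a}D_{u,a}(s_u)\le Cm\ln\Big(e+\frac{\sigma_1+D}m\Big)\le\frac{\sigma_1+D}2+Cm .
\]
Hence $D\le\sigma_1+Cm$, and the claim follows.
\end{proof}

\subsection{Proof of the Four Claims}

Write $T^*=T^*(\vmu)$ and $T_v=T_v(\vmu)$. We first show that every node $v$ of an optimal certificate satisfies
\[
 T_vh_v(s)~\ge\sum_{a\in\cO\text{ below }v}\frac{h_a(s)}{d_a}-Cm\qquad\text{for all }s\le t .
\]
At a leaf, $T_ah_a=h_a/d_a$. At a min node, $h_v$ is the sum of the nonnegative $h_u$, and the children that lie on optimal certificates have $T_u=T_v$. At a max node, Lemma~\ref{lem:max}(b) gives $T_vh_v=\sum_uT_uh_v\ge\sum_uT_uh_u-Cm$. The inequality follows by induction.

Apply it at the root, and use \eqref{eq:hF} and Lemma~\ref{lem:onearm}. W.h.p., for all $s\le t$,
\begin{equation}\label{eq:key}
 T^*Z^<(s)~\ge~T^*F_r(\bm\ell(s))~\ge~\sum_{a\in\cO}\frac{\ell_a(N_a(s))}{d_a}-Cm~\ge~s+Y(s)-C\bar Rm,
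\end{equation}
where $Y(s)=\sum_{a\in\cO}\bar\ell_a(N_a(s))/d_a$. The first inequality holds because $N_ad^+(\hat\mu_a,\gamma)$ is the supremum over $\theta\le\gamma$ of the log-likelihood ratio of $\theta$ against $\gamma$. The last one is Proposition~\ref{prop:waste}. The process $Y$ is a centered $(\cF_s)$-martingale whose increments have bounded conditional variance.

Let $\mathcal E_t$ be the intersection of all the events used for the horizon $t$, so that $\pr(\mathcal E_t^c)\le Ct^{-3}$. By the Borel--Cantelli lemma, almost surely $\mathcal E_t$ holds for all large $t$.

\paragraph{Claim (i)}
Let $t_\delta=\lceil C_2(1+L)\rceil$. By Lemma~\ref{lem:correct}, we can choose the constant $C_2$ so that every $t\ge t_\delta$ is a large enough horizon and satisfies $T^*\beta(t,\delta)\le t/4$.

On $\mathcal E_t$, Lemma~\ref{lem:onearm} shows that the sum in \eqref{eq:key} at $s=t$ is at least $(t-W(t))/2-Cm$. Hence $T^*Z^<(t)\ge t/2-C\bar R\ln t$. If also $\tau_\delta>t\ge t_\delta$, then $t/\ln t\le C\bar R$. At most $C\bar R\ln(e+\bar R)\le C\phi(R)$ integers $t\ge2$ satisfy this last inequality. By Lemma~\ref{lem:odds},
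\begin{equation}\label{eq:tail}
 \sum_{t\ge t_\delta}\pr(\tau_\delta>t)~\le~C\,\ex[\phi(R)]+\sum_{t\ge1}Ct^{-3}~\le~C .
\end{equation}

Now take the horizon $t=t_\delta$ and put $\tau'=\tau_\delta\wedge t$. The test has not stopped at time $\tau'-1$, so $Z^<(\tau'-1)\le\beta(t,\delta)$. On $\mathcal E_t$, Lemma~\ref{lem:onearm} gives $Y(\tau')-Y(\tau'-1)\le Cm$. So \eqref{eq:key} at $s=\tau'-1$ yields
\[
 \tau'+Y(\tau')~\le~T^*\beta(t,\delta)+C\bar R\ln t\qquad\text{on }\mathcal E_t .
\]
By optional stopping, $\ex[Y(\tau')]=0$ and $\ex[Y(\tau')^2]\le Ct$. By the Cauchy--Schwarz inequality, $\ex[(\tau'+Y(\tau'))\ind_{\mathcal E_t^c}]\le Ct^{-2}+Ct^{-1}$. Since $\ex[\bar R]<\infty$, we conclude that
\[
 \ex[\tau']~\le~T^*\beta(t_\delta,\delta)+C\ln t_\delta~\le~T^*L+C\ln(e+L).
\]
Adding \eqref{eq:tail} proves (i).

\paragraph{Claim (ii)}
Proposition~\ref{prop:waste} gives $\ex[W(t)]\le C\ex[\bar R]\ln t+Ct^{-2}$ for large $t$. Small $t$ are covered by $W(t)\le t$. Almost surely $\bar R<\infty$ and $\mathcal E_t$ holds for all large $t$, so $W(t)=O(\ln t)$.

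\paragraph{Claim (iii)}
By the law of the iterated logarithm, $\max_{n\le t}|\bar\ell_a(n)|=O(\sqrt{t\ln\ln t})$ almost surely. So \eqref{eq:key} at $s=t$ gives
\[
 F_r\big((d_aN_a(t)/t)_a\big)\ge1/T^*-O\big(\sqrt{\ln\ln t/t}\big),
\]
and \eqref{eq:hoffman} proves the claim.

\paragraph{Claim (iv)}
Consider a node $v$ and a child $u$ of $v$, both on the unique optimal certificate. Almost surely $h_u(t)-h_v(t)=O(\ln t)$. At a max node this is Lemma~\ref{lem:max}(b). At a min node, the other children have no leaf in $\cO$, so their evidence is $O(\ln t)$ by \eqref{eq:incr} and (ii). Hence $\ell_a(N_a(t))=h_r(t)+O(\ln t)$ for each $a\in\cO$, that is,
\[
 N_a(t)=\frac{h_r(t)}{d_a}-\frac{\bar\ell_a(N_a(t))}{d_a}+O(\ln t).
\]
Summing over $\cO$ gives $T^*h_r(t)=t+Y(t)+O(\ln t)$. Therefore
\[
 N_a(t)-w_a^*t=w_a^*Y(t)-\frac{\bar\ell_a(N_a(t))}{d_a}+O(\ln t).
\]
By (iii), $N_a(t)/t\to w_a^*$. Kolmogorov's maximal inequality then shows that $\bar\ell_a(N_a(t))-\bar\ell_a(\lfloor w_a^*t\rfloor)$ is $o(\sqrt t)$ in probability. The walks $\bar\ell_a$ are independent, so the vector $(\bar\ell_a(N_a(t))/(d_a\sqrt t))_{a\in\cO}$ converges in distribution to $(\xi_a)_{a\in\cO}$. This proves (iv).\qed

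\end{document}
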